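# Risk-Averse Allocation Indices for Bayesian Bernoulli Bandits: Incomplete Learning and a Phase Transition in Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a decision-maker who optimizes a dynamic coherent risk measure still finds the best arm of a bandit with unknown parameters. We answer this for Bernoulli arms with independent beta priors, a unique best arm, and any law-invariant one-step risk measure. An index policy is exactly optimal in this model. Suppose that the measure is not the expectation and gives positive value to every positive chance of success. Then the optimal policy abandons the best arm with probability bounded away from zero, uniformly in the discount factor $\beta$, so its regret is linear in $T=1/(1-\beta)$. We next mix the measure with the expectation, giving it weight $\kappa\to0$ as $T\to\infty$, and show that the regret is governed by $c=\lim\kappa\log T$. At $c=0$, it is logarithmic with the Lai–Robbins constant. For positive $c$ below an instance-dependent critical value, it is logarithmic with a smaller constant. Above that value, it grows as a power of $T$. We determine the constants and the exponent exactly. For every $c>0$, the Bayes regret is $T^{1-o(1)}$.**

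***Index Terms*—Coherent risk measures, dynamic risk-aversion, Gittins index, incomplete learning, multiarmed bandit (MAB), regret.**

## I. Introduction

A central use of the multiarmed bandit (MAB) model is to decide how long to experiment with alternatives of unknown quality, such as treatments in a clinical trial. The state of an arm is then a posterior distribution. For a risk-neutral decision-maker with discounted rewards, it is optimal to play an arm with the largest Gittins index [1].

The ability of this policy to learn is well understood. At a fixed discount factor, it may settle on an inferior arm [2], [3], but patience removes the problem. As the discount factor tends to one, the policy for Bernoulli arms approaches the least-failures rule [4], and the index behaves like an upper confidence bound [5], [6]. The normalized regret vanishes (see [7] for a uniform statement). The benchmark is the logarithmic regret of Lai and Robbins [8], and Lattimore [9] proves logarithmic regret for a finite-horizon Gittins rule with Gaussian arms.

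Malekipirbazari and Çavuş [10], [11] bring the dynamic coherent risk measures of Ruszczyński [12] into the Markovian MAB. They propose *risk-averse allocation indices* (RAIs) as a heuristic, and [10] names regret analysis and imperfect information as open directions. Other risk-averse formulations use utility functions [13], [14]. In the related robust models of [15] and [16], index policies are suboptimal in general. Cohen and Treetanthiploet [17] recover an index theorem under a weaker notion of optimality and study the effect of uncertainty aversion on exploration numerically. Ruszczyński and Zhang [18] experiment with a short-horizon Bayesian bandit under a Markov risk measure. We know of no result that determines whether an optimal policy under a dynamic coherent risk measure learns the best arm, or what its regret is.

In this article, we settle both questions for Bernoulli arms with beta priors. The one-step measure is $(1-\kappa)\mathbb E+\kappa\rho$, where $\rho\ne\mathbb E$ is any law-invariant coherent risk measure. Regret is measured against a player who knows the best arm, which is assumed unique. Our results are as follows.

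1) An index of the RAI form is exactly optimal (Theorem III.1).

2) Fix $\kappa>0$, and assume that every positive chance of success has positive value. Then the index of an arm tends to one as $\beta\to1$ if and only if its failure count does not exceed an explicit threshold (Theorem IV.1). The best arm is abandoned with probability bounded away from zero, however patient the decision-maker is (Theorem IV.2).

3) For $\kappa\to0$ and $\beta\to1$, we find the sample size at which the index crosses any given level (Theorem V.1).

4) In the same limit, we find the exponent of the probability of abandoning the best arm and a sharp transition from logarithmic to polynomial regret (Theorem VI.1 and Corollary VI.1).

The mechanism is that the risk measure turns the posterior mean, which is a martingale, into a process with a downward drift of order $\kappa/n$ at the $n$th play. These drifts are not summable. A discovery that an arm is good is therefore valued as if it lasted only $e^{O(1/\kappa)}$ plays, whatever the horizon. This is a quantitative relative of the aversion to gradually resolved uncertainty studied in decision theory [19].

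Several tools are borrowed. The observation that monotonicity fixes the worst-case measure is used for optimal stopping by Riedel [20]. The resulting process is a nonlinear urn in the sense of [21]. Our lower bound on the index adapts the explore-then-commit argument of [6], and our upper bounds use the Stein identity of the beta distribution (see [22]).

## II. Problem Description and Preliminaries

Our setting is the following.

1) There are $K\ge2$ arms. Each play of arm $i$ gives an independent reward, equal to one with probability $\theta_i$ and zero otherwise. The decision-maker has independent beta priors on the $\theta_i$, which are fixed throughout.

2) The *state* of an arm is the parameter pair $(a,b)$ of its posterior. We write $n=a+b$ and $p=a/n$. A success leads to $(a+1,b)$ and a failure to $(a,b+1)$. Arms that are not played keep their states.

3) A *policy* selects an arm $I_t$ at each step $t=0,1,\dots$ as a function of the history. It receives the reward $Y_t$, that is, the cost $-Y_t$. The discount factor is $\beta\in(0,1)$, and $T=1/(1-\beta)$.

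4) To assess learning, we fix true parameters $1>\theta_1>\theta_2\ge\dots\ge\theta_K>0$ and let $\mathbb P_\theta$ be the corresponding law. With $\Delta_i=\theta_1-\theta_i$, the *regret* is
$$R=\mathbb E_\theta\sum_{t\ge0}\beta^t\Delta_{I_t}.$$
The *Bayes regret* is the prior average of $R$, with the arms relabeled in order of their parameters.

Let $\rho\neq\mathbb E$ be a law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space. By [23] and [24], there is a set $\mathcal M$ of probability measures on $[0,1]$ such that
$$\rho(Z)=\sup_{\mu\in\mathcal M}\int\mathrm{AVaR}_\alpha(Z)\,\mu(d\alpha).\tag{1}$$
Here $\mathrm{AVaR}_\alpha$ averages the largest fraction $1-\alpha$ of costs, and $\mathrm{AVaR}_1$ is the essential supremum. Put $\rho_\kappa=(1-\kappa)\mathbb E+\kappa\rho$ for $\kappa\in[0,1]$. As in [10] and [12], the decision-maker maximizes
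$$V^\pi=-\lim_{m\to\infty}\rho_{\kappa,0}\Big(-Y_0+\beta\rho_{\kappa,1}\big(-Y_1+\dots+\beta\rho_{\kappa,m}(-Y_m)\cdots\big)\Big).\tag{2}$$
The mapping $\rho_{\kappa,t}$ applies $\rho_\kappa$ to the Bayesian conditional law given the first $t$ rewards. Arm 1 stochastically dominates the others, so it is a best arm under every such measure when the parameters are known.

For a Bernoulli variable $Y$ with mean $p\in(0,1)$, define
$$d(p)=p+\rho(-Y),\qquad g(p)=-\rho_\kappa(-Y)=p-\kappa d(p).$$
Thus, $g(p)$ is the value of a chance $p$ of success. We also define
$$w(p)=\frac{p(1-p)}{d(p)},\qquad H(p)=\int_{1/2}^p\frac{du}{d(u)},\qquad \chi=\kappa\lim_{p\uparrow1}\frac{d(p)}{1-p},$$
where $\chi\in(0,\infty]$ is used only for $\kappa>0$. We write $\operatorname{logit}p=\log(p/(1-p))$, and $\|\cdot\|$ denotes the supremum norm.

The two families considered in [10] are special cases. First-order mean-semideviation has $d(p)=p(1-p)$, $H=\operatorname{logit}$, and $\chi=\kappa$. Mean-AVaR has $d(p)=\min\{p,\alpha(1-p)/(1-\alpha)\}$ and $\chi=\kappa\alpha/(1-\alpha)$.

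*Lemma II.1:* The following statements hold.

1) The function $d$ is positive and locally Lipschitz on $(0,1)$, $d(p)/(1-p)$ is nondecreasing, and $w$ extends continuously to $[0,1]$.

2) We have $(1-\kappa)p\le g(p)\le p$. The function $g$ is nondecreasing, and strictly increasing where it is positive.

3) For real $z_0,z_1$,
$$-\rho_\kappa(-z_Y)\le g(p)z_1+(1-g(p))z_0,\tag{3}$$
with equality if $z_1\ge z_0$.

*Proof:* By (1),
$$d(p)=\sup_{\mu\in\mathcal M}\int\min\Big\{p,\frac{\alpha(1-p)}{1-\alpha}\Big\}\mu(d\alpha).$$
Some $\mu$ is not concentrated at zero, so $0<d(p)\le p$. The formula shows that $d(p)/p$ is nonincreasing and $d(p)/(1-p)$ is nondecreasing. Hence $(1-q)/(1-p)\le d(q)/d(p)\le q/p$ for $p<q$, the function $w$ has finite limits at both endpoints, and $g(p)/p$ is nondecreasing. This gives 1) and 2).

Equality in (3) for $z_1\ge z_0$ follows from translation invariance and positive homogeneity. For $z_1<z_0$, use $\rho_\kappa\ge\mathbb E$ and $g(p)\le p$. ■

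## III. Reduction and Indices

The *distorted urn* is the Markov chain $(a_t,b_t)$ that has a success with probability $g(p_t)$ and a failure otherwise. We denote its law by $Q$ and its expectation by $\mathbb E_Q$. For $\kappa=0$, it is the Pólya urn.

*Definition III.1:* The index of the state $(a,b)$ is
$$\nu(a,b)=\sup_{\tau\ge1}\frac{\mathbb E_Q\sum_{t<\tau}\beta^tg(p_t)}{\mathbb E_Q\sum_{t<\tau}\beta^t},\tag{4}$$
where the urn starts at $(a,b)$ and $\tau$ is a stopping time. An *index policy* always plays an arm of largest index.

We use Gittins' theorem [1] in the following form. For finitely many independent Markov arms with countable state spaces and bounded discounted rewards, a policy is optimal if and only if it almost surely always plays an arm of largest Gittins index.

*Theorem III.1:* Every index policy maximizes (2). If $g>0$ on $(0,1)$, in particular if $\kappa<1$, every maximizer is an index policy.

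*Proof:* Consider the risk-neutral bandit whose arms are distorted urns and whose successes pay one. Its Gittins index is (4). Let $W$ be its optimal value function. By (3) and backward induction, $V^\pi$ is at most the expected reward of $\pi$ in this bandit. In particular, $V^\pi\le W$.

We claim that $W(a+1,b)\ge W(a,b+1)$, where the states of the other arms are fixed and suppressed. We use induction on a finite horizon $m$. If another arm is played, the comparison follows directly from the induction hypothesis. Suppose that the displayed arm is played, and let $p^+>p^-$ be the means of the two states. By the hypothesis, the value from $(a+1,b)$ is at least $g(p^+)+\beta W_{m-1}(a+1,b+1)$, and the value from $(a,b+1)$ is at most $g(p^-)+\beta W_{m-1}(a+1,b+1)$. The claim follows on letting $m\to\infty$.

Consequently, (3) is an equality for $z_1=1+\beta W(a+1,b)$ and $z_0=\beta W(a,b+1)$. Along an index policy, $W$ therefore satisfies the recursion defining (2). This recursion is a $\beta$-contraction, so $V^\pi=W$.

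Conversely, a maximizer of (2) is optimal for the urn bandit. If $g>0$, every finite sequence of rewards has positive probability in that bandit, and Gittins' theorem gives the last assertion. ■

*Remark:* The RAI in [10, eq. (21)] is a supremum of ratios of nested reward to nested discounted time. Take the state cost to be $-g(p)$, and consider stopping sets that are downward closed in $p$ for each $n$. The induction above shows that both nested quantities are then expectations under $Q$, and that the optimal stopping set in (4) has this form. Thus, $\nu$ is the RAI with its supremum taken over these stopping sets.

*Lemma III.1:* For $\lambda\in(0,1)$, let $S(\lambda)=\sum_{t\ge1}\beta^tQ(p_t>\lambda)$. Then
$$g(p)\le\nu(a,b)\le\max\{g(\lambda),\,g(p)+S(\lambda)\}.\tag{5}$$

*Proof:* The choice $\tau=1$ gives the lower bound. Let $x$ be the right side. For $t\ge1$, we have $g(p_t)-x\le\mathbb 1\{p_t>\lambda\}$. Hence, for every $\tau$,
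$$\mathbb E_Q\sum_{t<\tau}\beta^t(g(p_t)-x)\le g(p)-x+S(\lambda)\le0.\qquad■$$

We will also use a standard *coupling*. Drive two urns with the same value of $n$ by common uniform variables. Suppose that the first starts with a nonnegative integer number of extra successes, and that its success probability is at least that of the second whenever their states coincide. Then the first never falls behind.

## IV. Indices Under Fixed Risk-Aversion

By (5), an upper bound on the index follows from a bound on the time that the urn spends above a level. The next lemma supplies the supermartingales for this purpose.

Let $\varphi\ge0$ be nondecreasing on $(0,1)$ and not identically zero. Put
$$F(a,b)=\mathbb E\,\varphi(\vartheta),\quad\vartheta\sim\mathrm{Beta}(a,b),\qquad F_t=F(a_t,b_t).$$
Let $\langle\cdot\rangle$ denote expectation under the density proportional to $\varphi(\theta)\theta^{a-1}(1-\theta)^{b-1}$. Since $p\le x+\mathbb P(\vartheta>x)$, we have
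$$F(a,b)\ge(p-x)\varphi(x),\qquad 0<x<p.\tag{6}$$

*Lemma IV.1:* If $F_0<\infty$, then $F_t$ is a $Q$-supermartingale. Suppose in addition that $\varphi>0$ and $\theta(1-\theta)\varphi'(\theta)=v(\theta)\varphi(\theta)$, where $v\ge0$ is continuous on $[0,1]$. Then, at the current state $(a,b)$,
$$\mathbb E_Q[F_{t+1}\mid a,b]=F(a,b)\Big(1-\frac{\kappa\langle v\rangle}{n\,w(p)}\Big),\qquad\langle(\theta-p)^2\rangle\le\frac{1+\|v\|}{n}.\tag{7}$$

*Proof:* We have $F(a+1,b)=F(a,b)\langle\theta\rangle/p$ and $F(a,b+1)=F(a,b)(1-\langle\theta\rangle)/(1-p)$. Both are finite. Their average with weights $g(p)$ and $1-g(p)$ is
$$F(a,b)\Big(1-\frac{\kappa(\langle\theta\rangle-p)}{w(p)}\Big).$$
Since $\varphi$ is nondecreasing, $\langle\theta\rangle\ge p$, which proves the first assertion.

The function $\theta^a(1-\theta)^b\varphi(\theta)$ vanishes at both endpoints. At one, this follows from $(1-\theta)^b\varphi(\theta)\le b\int_\theta^1(1-u)^{b-1}\varphi(u)\,du$. Integrating the derivative of its product with $f\in C^1[0,1]$ gives
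$$n\langle(\theta-p)f\rangle=\langle vf\rangle+\langle\theta(1-\theta)f'\rangle.$$
The choices $f=1$ and $f=\theta-p$ yield (7). ■

For constant $v=s\in(0,b)$, we may take $\varphi(\theta)=(\theta/(1-\theta))^s$, and $F$ becomes
$$h_s(a,b)=\frac{\Gamma(a+s)\Gamma(b-s)}{\Gamma(a)\Gamma(b)}.$$
Its factor in (7) is $1-\kappa s/(nw(p))$. Products of such factors will be bounded using $1-r/n\le(n/(n+1))^r$ for $r\ge0$.

*Lemma IV.2:* Let $0<\lambda_0<\lambda<1$. There are $C,\eta>0$, depending only on $\lambda_0$, $\lambda$, and $\rho$, with the following property. If $\kappa>0$ and the initial state has $p\le\lambda_0$ and $n\ge C/\kappa$, then
$$Q(p_t>\lambda)\le e^{-\eta n}\Big(\frac n{n+t}\Big)^2\quad\text{for all }t,\qquad S(\lambda)\le ne^{-\eta n}.$$

*Proof:* Put $\lambda_1=(\lambda_0+\lambda)/2$ and $s=\lfloor(\lambda_1-\lambda_0)n\rfloor$. For large $C$, we have $s\ge1$ and $\kappa s\ge2\|w\|$. Initially,
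$$h_s(a,b)\le\Big(\frac{a+s}{b-s}\Big)^s\le\Big(\frac{\lambda_1}{1-\lambda_1}\Big)^s.$$
By (7), $\mathbb E_Qh_s(a_t,b_t)\le h_s(a,b)(n/(n+t))^2$. By Jensen's inequality, $h_s(a_t,b_t)\ge(\lambda/(1-\lambda))^s$ when $p_t>\lambda$. Markov's inequality gives the first bound, and summation gives the second. ■

For $\kappa=0$, the index of every state tends to one as $\beta\to1$ [4], so a sufficiently patient decision-maker overlooks any given number of failures. Risk-aversion puts an exact limit on this number.

*Theorem IV.1:* Fix $\kappa\in(0,1]$ and a state $(a,b)$.

1) If $\chi b\le1$ and $g(p)>0$, then $\nu(a,b)\to1$ as $\beta\to1$.

2) If $\chi b>1$, then $\sup_{\beta<1}\nu(a,b)<1$.

*Proof:* 1) Put $\gamma=1+\chi$, so that $1-g(q)\le\gamma(1-q)$ for all $q$. Fix $\lambda\in(1-1/\gamma,1)$. Choose $k\ge1$ such that $(a+k,b)$ has mean at least $\lambda$ and $n+k\ge2\gamma b$. Start the urn there, and let $\tau$ be the first time that $p_t<\lambda$.

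We claim that $\mathbb E_Q\tau=\infty$. By coupling, it suffices to prove this for the urn with failure probability $\gamma b_t/n_t$, which is less than one before $\tau$. For that urn and $s\in(0,b)$,
$$M^s_t=\frac{\Gamma(b_t-s)\,\Gamma(n_t)}{\Gamma(b_t)\,\Gamma(n_t-\gamma s)}$$
is a martingale up to $\tau$. Indeed, in one step the part involving $b_t$ is multiplied on average by $1-\gamma s/n_t$, and the other part by its reciprocal.

By Stirling's formula, $M_t^s/(n_t^\gamma/b_t)^s$ lies between positive constants depending on $s$. Hence $(M_t^s)^{s'/s}\le CM_t^{s'}$ for $s<s'<b$, and the stopped martingale $M^s$ is uniformly integrable.

Suppose that $\mathbb E\tau<\infty$. At time $\tau$, we have $b_\tau\ge b+1$, so the upper Stirling bound is uniform in $s\in(0,b)$. Also, $b_\tau>(1-\lambda)n_\tau$. Therefore,
$$M_0^s=\mathbb EM^s_\tau\le C\,\mathbb E\,n_\tau^{\chi s}\le C\,\mathbb E\,n_\tau<\infty,$$
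with $C$ independent of $s$. But $M_0^s\to\infty$ as $s\uparrow b$. This contradiction proves the claim.

Now start at $(a,b)$ and play $k$ times. If all plays succeed, which has probability at least $g(p)^k$, continue until $p_t<\lambda$. This rule has infinite expected duration, and every play after the first $k$ has $g(p_t)\ge g(\lambda)$. Truncate the rule at a deterministic time, let $\beta\to1$ in (4), and then remove the truncation. We obtain $\liminf_{\beta\to1}\nu\ge g(\lambda)\ge1-\gamma(1-\lambda)$. Finally, let $\lambda\uparrow1$.

2) Since $\kappa/w(q)\to\chi$ as $q\uparrow1$, there are $s\in(0,b)$, $r>1$, and $\lambda_0\in[1/2,1)$ such that $\kappa s/w(q)\ge r$ for $q>\lambda_0$. Fix $\lambda\in(\lambda_0,1)$ and $\varepsilon>0$ with $(1-\varepsilon)r>1$. Put $t'=\lceil t^\varepsilon\rceil$.

When $a_t\ge b_t$, the posterior mean of $\operatorname{logit}\vartheta$ is nonnegative, so $h_s(a_t,b_t)\ge1$ by Jensen's inequality. Thus, (7) gives
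$$Q(p_u>\lambda_0\text{ for all }t'\le u\le t)\le h_s(a,b)\Big(\frac{n+t'}{n+t}\Big)^r.$$
On the complementary event, apply Lemma IV.2 at the first $u\ge t'$ with $p_u\le\lambda_0$. For large $t$, this gives
$$Q(p_t>\lambda)\le Ct^{-(1-\varepsilon)r}+e^{-\eta t'},$$
which is summable. By dominated convergence, $\sum_{t\ge1}Q(p_t>\lambda')\to0$ as $\lambda'\uparrow1$. The assertion follows from (5) with $\lambda'$ close to one. ■

For mean-semideviation, the threshold is $b\le1/\kappa$. The mean-AVaR parameters tested in [10] all have $\chi\ge2$. Under a uniform prior, even an untried arm is then beyond the threshold.

Under $\mathbb P_\theta$, we attach to each arm an independent infinite sequence of rewards, revealed one at a time as the arm is played. Let $p^i_k$ and $\nu^i_k$ be the posterior mean and the index of arm $i$ after its first $k$ rewards.

*Theorem IV.2:* Fix $\kappa\in(0,1]$, and suppose that $g(\theta_2)>0$ and $g(p^2_0)>0$. There are $k\in\mathbb N$ and $q>0$, independent of $\beta$, such that every index policy plays the best arm at most $k$ times with $\mathbb P_\theta$-probability at least $q$. In particular,
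$$R\ge q\,\Delta_2\,\beta^k\,T.$$

*Proof:* Choose $0<\lambda_0<\lambda<\lambda_2<\min\{\theta_2,p_0^2\}$ with $g(\lambda)>0$. Then $g(\lambda_0)<g(\lambda)<g(\lambda_2)$. By Lemma IV.2 and (5), there is $k$ such that $k$ initial failures of arm 1 imply $\nu^1_k\le g(\lambda)$ for every $\beta$.

For arm 2, the quantity $a-\lambda_2n$ performs a random walk with positive drift from a positive value. With positive probability it stays positive forever, and then $\nu_m^2\ge g(\lambda_2)$ for all $m$.

These two events are independent and do not depend on $\beta$. On their intersection, arm 1 is not played a $(k+1)$th time. ■

The positivity assumptions hold whenever $\kappa<1$, and always for mean-semideviation. Some such assumption is needed: under pure AVaR, all arms with $p\le\alpha$ are tied at index zero.

## V. Indices Under Vanishing Risk-Aversion

We now determine how much risk-aversion learning can tolerate. In this section and the next, $\rho$ is fixed and $(\kappa,\beta)$ runs through a sequence with
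$$\kappa\to0,\qquad T\to\infty,\qquad\kappa\log T\to c\in[0,\infty].\tag{8}$$
Define a scale $\ell$ and a function $G$ by
$$\begin{aligned}&\ell=1/\kappa,&&G(\theta,\lambda)=\min\{c,\,H(\theta)-H(\lambda)\}&&\text{if }c>0,\\&\ell=\log T,&&G(\theta,\lambda)=1&&\text{if }c=0.\end{aligned}$$
In both cases, $\ell\to\infty$, $\ell=O(\log T)$, and eventually $\kappa\ell\le1$.

Let $D(p,\theta)=p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta}$. For $\lambda\in(0,1)$ and $0\le p\le\lambda$, put
$$N(p,\lambda)=\sup_{\lambda<\theta<1}\frac{G(\theta,\lambda)}{D(p,\theta)}.\tag{9}$$
For $0<\lambda<\theta<1$, put
$$J(\theta,\lambda)=\min_{0\le p<\lambda}D(p,\theta)N(p,\lambda).\tag{10}$$

*Lemma V.1:* The function $N$ is continuous with values in $(0,\infty]$, and it is infinite exactly when $p=\lambda$. The minimum in (10) is attained, positive, and continuous in $\lambda$.

*Proof:* For $c=0$, we have $N=1/D(p,\lambda)$. In general, fix $\bar p<\lambda'<1$. Uniformly in $\theta\in[\lambda',1)$,
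$$D(\bar p,\theta)\asymp1+|\operatorname{logit}\theta|,\qquad\frac{D(p,\theta)}{D(\bar p,\theta)}\to1\quad\text{as }p\to\bar p.\tag{11}$$
The second statement holds because $|D(p,\theta)-D(\bar p,\theta)|\le o(1)+|p-\bar p|\,|\operatorname{logit}\theta|$.

Let $c>0$. Since $H(\theta)-H(\lambda)\le\|w\|(\operatorname{logit}\theta-\operatorname{logit}\lambda)$, the function $N$ is finite for $p<\lambda$. Extend $G$ by zero to $\theta\le\lambda$. Replacing $\lambda$ by $\tilde\lambda$ then changes $G$ by at most $|H(\lambda)-H(\tilde\lambda)|$. Together with (11), this proves continuity for $p<\lambda$.

Testing (9) at $\theta=\lambda_0+\delta$ shows that the lower limit of $N$ at $(\lambda_0,\lambda_0)$ is at least a constant times $1/\delta$ for all small $\delta$. It is therefore infinite. The assertions about $J$ follow by compactness. ■

We also need the following form of the beta density:
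$$f_{a,b}(\theta)=\frac{C_{a,b}}{\theta(1-\theta)}e^{-nD(p,\theta)}.\tag{12}$$
For $a,b$ bounded away from zero, Stirling's formula gives $C_{a,b}\asymp\sqrt{ab/n}$. If $p\to\bar p<\lambda'$, $n\to\infty$, and $\eta>0$ is fixed, then
$$\int_{\lambda'}^1\frac{C_{a,b}}{\theta(1-\theta)}e^{-\eta nD(p,\theta)}\,d\theta\le e^{-\eta n(D(\bar p,\lambda')-o(1))}.\tag{13}$$
To see this, factor out $e^{-(\eta n-1)D(p,\lambda')}$ and use $e^{-D(p,\theta)}\le2(1-\theta)^{1-p}$.

The next theorem shows that $\ell N(p,\lambda)$ is the sample size at which an arm with mean $p$ ceases to be preferred to a sure reward $\lambda$.

*Theorem V.1:* Fix $\lambda\in(0,1)$. Along (8), consider states with $a,b$ bounded away from zero, $p\to\bar p\in[0,1]$, and $n/\ell\to y\in[0,\infty]$.

1) If $\bar p>\lambda$, or if $\bar p\le\lambda$ and $y<N(\bar p,\lambda)$, then eventually $\nu(a,b)>\lambda$.

2) If $\bar p<\lambda$ and $y>N(\bar p,\lambda)$, then eventually $\nu(a,b)\le\lambda$.

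*Proof of 1):* The case $\bar p>\lambda$ follows from $\nu\ge p-\kappa$. Otherwise, (9) and continuity provide $\lambda<\lambda'<\theta<\theta'<1$ and $z$ with
$$yD(\bar p,\theta')<z<G(\theta,\lambda').$$
Put $m=\lceil\ell^{3/2}\rceil$ and $L=\lceil e^{z\ell}\rceil$. For every value of $c$,
$$\frac{m+L}T\to0,\qquad\limsup\,\kappa\log(n+m+L)<H(\theta)-H(\lambda').\tag{14}$$
Consider the following stopping rule. Play $m$ times. If $p_m\ge\theta$, play up to $L$ further times, stopping as soon as $p_t<\lambda'$. Otherwise, stop at time $m$.

Every path of length $m$ has $Q$-probability at least $(1-\kappa)^m=e^{-o(\ell)}$ times its Pólya probability. The Pólya urn draws $\vartheta\sim\mathrm{Beta}(a,b)$ and then produces independent rewards with mean $\vartheta$. Since $n/m\to0$, the conditional probability of $p_m\ge\theta$ given $\vartheta\ge\theta'$ tends to one. By (12),
$$Q(p_m\ge\theta)\ge e^{-(yD(\bar p,\theta')+o(1))\ell}.\tag{15}$$

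We next show that, given $p_m\ge\theta$, all $L$ further plays are made with probability tending to one. By coupling, we may assume that $p_m$ is the lowest attainable value not below $\theta$, so that $p_m=\theta+o(1)$. While $p_t\in[\lambda',\theta']$, the local Lipschitz continuity of $H'=1/d$ gives
$$H(p_{t+1})-H(p_t)=-\frac\kappa{n_t+1}+\frac{Y_t-g(p_t)}{(n_t+1)d(p_t)}+O(n_t^{-2}).$$
The middle terms are martingale differences whose total variance after time $m$ is $O(1/m)$. The remainders also sum to $O(1/m)$. By Doob's inequality and (14), with probability tending to one, $H(p_t)$ lies strictly between $H(\lambda')$ and $H(\theta')$ up to and including the earlier of $m+L$ and the exit time from $[\lambda',\theta']$. On this event, no exit occurs.

Every play in the second stage has $g(p_t)-\lambda\ge\lambda'-\kappa-\lambda$, which is eventually positive. Hence, eventually,
$$\mathbb E_Q\sum_{t<\tau}\beta^t(g(p_t)-\lambda)\ge-m+\tfrac12Q(p_m\ge\theta)\,L\,\beta^{m+L}(\lambda'-\kappa-\lambda).$$
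By (14) and (15), the second term grows exponentially in $\ell$. The right side is eventually positive, so $\nu>\lambda$. ■

*Proof of 2):* By (5), it suffices to prove that $S(\lambda)\to0$. Choose $\bar p<\lambda''<\lambda'<\lambda$ with $y>N(\bar p,\lambda')$.

If $c=0$, apply Lemma IV.1 to $\varphi=\mathbb 1_{[\lambda',1)}$. By (6), $S(\lambda)\le TF_0/(\lambda-\lambda')$. This tends to zero by (13), because $yD(\bar p,\lambda')>1$. If $c>0$ and $y=\infty$, apply Lemma IV.2. It remains to treat $c>0$ and $y<\infty$.

*Step 1 (choice of $\varphi$).* For $\varepsilon>0$, put $v=(1+\varepsilon)w+\varepsilon$ and
$$U(\theta)=\int_{\lambda'}^\theta\frac{v(u)\,du}{u(1-u)}=(1+\varepsilon)\big(H(\theta)-H(\lambda')\big)+\varepsilon(\operatorname{logit}\theta-\operatorname{logit}\lambda').$$
If $c=\infty$, set $\hat v=v$ and $\sigma=\infty$.

If $c<\infty$, define $u_1<u_2<u_3$ by $U(u_j)=c+j\varepsilon$. Choose a continuous $\hat v$ with $0\le\hat v\le v$, equal to $v$ on $[0,u_2]$ and to zero on $[u_3,1]$. Let $\sigma$ be the first time that $p_t>u_2$.

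In both cases, define $\hat U$ from $\hat v$ as $U$ is defined from $v$, and take $\varphi=e^{\hat U/\kappa}$.

*Step 2 (the initial value).* For $\theta\ge\lambda'$, we have $\hat U(\theta)\le\min\{U(\theta),c+3\varepsilon\}$. By (9) and (11),
$$\begin{aligned}\hat U(\theta)&\le(1+\varepsilon)G(\theta,\lambda')+\varepsilon(3+\operatorname{logit}\theta-\operatorname{logit}\lambda')\\&\le\big((1+\varepsilon)N(\bar p,\lambda')+C\varepsilon\big)D(\bar p,\theta),\end{aligned}$$
where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ so small that the coefficient of $D(\bar p,\theta)$ is below $y$.

By (11) and $\kappa n\to y$, there is $\eta\in(0,1)$ such that eventually
$$\hat U(\theta)/\kappa\le(1-\eta)nD(p,\theta)\quad\text{for all }\theta\ge\lambda''.$$
On $[\lambda'',\lambda']$, this holds because $\hat U\le0$. Below $\lambda''$, we have $\varphi\le e^{U(\lambda'')/\kappa}$ with $U(\lambda'')<0$. Hence (12) and (13) give, for some $\eta'>0$,
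$$F_0\le e^{-\eta'/\kappa}\quad\text{eventually}.\tag{16}$$

*Step 3 (decay).* Apply (7) with $\hat v/\kappa$ in place of $v$. If $n_t\ge M/\kappa$, then $\langle(\theta-p_t)^2\rangle\le(1+\|v\|)/M$. Since $\hat v$ is uniformly continuous, we can fix $M>y$ so large that this implies $\langle\hat v\rangle\ge\hat v(p_t)-\varepsilon$.

For $t<\sigma$, the last quantity equals $(1+\varepsilon)w(p_t)$, so the factor in (7) is at most $1-(1+\varepsilon)/n_t$. At earlier times, the factor is at most one. Therefore,
$$\mathbb E_Q[F_t;\sigma>t]\le F_0\min\Big\{1,\Big(\frac{M/\kappa+1}{n_t}\Big)^{1+\varepsilon}\Big\}.$$
By (6), $F_t\ge\lambda-\lambda'$ when $p_t>\lambda$. Summing over $t$ and using (16), we get
$$\sum_{t\ge1}Q(p_t>\lambda,\ \sigma>t)=O(F_0/\kappa)\to0.$$
This completes the proof for $c=\infty$.

If $c<\infty$, then (6) gives $F_\sigma\ge(u_2-u_1)e^{(c+\varepsilon)/\kappa}$ on $\{\sigma<\infty\}$. By optional stopping, the remaining part of $S(\lambda)$ is at most
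$$T\,Q(\sigma<\infty)\le\frac{TF_0\,e^{-(c+\varepsilon)/\kappa}}{u_2-u_1}.$$
This tends to zero because $T=e^{(c+o(1))/\kappa}$. ■

*Remark:* Informally, Theorem V.1 says that
$$H(\nu)\approx\sup\big\{H(\theta)-\kappa nD(p,\theta):\ \theta\ge p,\ nD(p,\theta)\le\log T\big\}.$$
For $\kappa=0$, this is the Kullback–Leibler upper confidence bound. For mean-semideviation and $T=\infty$, it is, up to a factor $\kappa$ and clipping, the reward-biased maximum likelihood index of [25], [26] with the constant bias $1/\kappa$. The consistency results for that method use a bias that grows without bound.

## VI. Regret Analysis

For $\lambda\in(0,1)$, let $\sigma_i(\lambda)=\inf\{k\ge0:\nu^i_k\le\lambda\}$. These variables are independent across arms. Under an index policy, if $\sigma_i(\lambda)=\infty$, then every other arm $j$ is played at most $\sigma_j(\lambda)$ times.

*Lemma VI.1:* Along (8), the following statements hold.

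1) If $\lambda>\theta_i$, then $\sigma_i(\lambda)/\ell\to N(\theta_i,\lambda)$ in probability and in mean.

2) If $\lambda<\theta_i$, then $\mathbb P_\theta(\sigma_i(\lambda)<\infty)\le e^{-(J(\theta_i,\lambda)-o(1))\ell}$. Moreover, for some constant $M$,
$$\mathbb P_\theta(\sigma_i(\lambda)\le M\ell)\ge e^{-(J(\theta_i,\lambda)+o(1))\ell}.$$

*Proof:* Passing to subsequences shows that each conclusion of Theorem V.1 holds uniformly over compact sets of pairs $(\bar p,y)\in[0,1]\times[0,\infty]$ that satisfy its hypothesis.

1) Let $0<y_-<N(\theta_i,\lambda)<y_+$. Choose $\delta\in(0,\lambda-\theta_i)$ such that $y_-<N(p,\lambda)<y_+$ whenever $|p-\theta_i|\le\delta$.

Eventually, $k\ge y_+\ell$ and $|p^i_k-\theta_i|\le\delta$ imply $\nu_k^i\le\lambda$. Hoeffding's inequality then gives $\mathbb P_\theta(\sigma_i(\lambda)>k)\le Ce^{-\eta k}$ for all $k\ge y_+\ell$.

For the other direction, fix $0<y_0<\min_{p\le\lambda}N(p,\lambda)$. Eventually, $\nu_k^i>\lambda$ whenever $k\le y_0\ell$, and also whenever $k\le y_-\ell$ and $|p_k^i-\theta_i|\le\delta$. By the strong law of large numbers, $\mathbb P_\theta(\sigma_i(\lambda)>y_-\ell)\to1$. The two estimates prove 1).

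2) Call $(k,s)$ *bad* if $s$ successes in $k$ plays lead to an index at most $\lambda$. The probability of $s$ successes in $k$ plays lies between $e^{-kD(s/k,\theta_i)}/(k+1)$ and $e^{-kD(s/k,\theta_i)}$.

Bad pairs have posterior mean at most $\lambda+\kappa$. By Hoeffding's inequality, for large $M$ those with $k>M\ell$ eventually have total probability at most $e^{-J(\theta_i,\lambda)\ell}$.

There are $O(\ell^2)$ remaining pairs. Take any subsequence of bad pairs with $k/\ell\to y\le M$ and posterior mean tending to $\bar p$. Part 1) of Theorem V.1 forces $\bar p<\lambda$ and $y\ge N(\bar p,\lambda)>0$. Hence $s/k\to\bar p$, and
$$kD(s/k,\theta_i)/\ell\to yD(\bar p,\theta_i)\ge J(\theta_i,\lambda).$$
A union bound gives the upper estimate.

For the lower estimate, let $p^*$ attain (10), and take $y>N(p^*,\lambda)$. The pair $k=\lceil y\ell\rceil$, $s=\lfloor p^*k\rfloor$ is eventually bad by part 2) of Theorem V.1. Its probability is $e^{-(yD(p^*,\theta_i)+o(1))\ell}$. Let $y\downarrow N(p^*,\lambda)$. ■

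We can now state the main result.

*Theorem VI.1:* Fix the beta priors, the measure $\rho$, and $1>\theta_1>\theta_2\ge\dots\ge\theta_K>0$. Let $(\kappa,\beta)$ satisfy (8), and put $J=J(\theta_1,\theta_2)$. Any policies that maximize (2) satisfy the following.

1) The probability that the best arm is played only finitely often is $e^{-(J+o(1))\ell}$.

2) If $c<J$, which includes $c=0$, then
$$R=(1+o(1))\,\ell\sum_{j=2}^K\Delta_jN(\theta_j,\theta_1).$$

3) If $c\ge J$, which includes $c=\infty$, then
$$R=T\,e^{-(J+o(1))/\kappa}.$$

*Proof:* Eventually $\kappa<1$, so the policies are index policies by Theorem III.1. Let $A$ be the event in 1), and put $B=\sum_{j\ge2}\Delta_jN(\theta_j,\theta_1)$.

*Upper bounds.* Fix $\theta_2<\lambda<\lambda'<\theta_1$. We separate three cases: $\sigma_1(\lambda')=\infty$; $\sigma_1(\lambda')<\infty=\sigma_1(\lambda)$; and $\sigma_1(\lambda)<\infty$. By independence,
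$$R\le\sum_{j\ge2}\Delta_j\Big(\mathbb E_\theta\sigma_j(\lambda')+\mathbb P_\theta(\sigma_1(\lambda')<\infty)\,\mathbb E_\theta\sigma_j(\lambda)\Big)+T\,\mathbb P_\theta(\sigma_1(\lambda)<\infty).$$
Eventually each $\sigma_j(\lambda)$, $j\ge2$, is almost surely finite, so that $\mathbb P_\theta(A)\le\mathbb P_\theta(\sigma_1(\lambda)<\infty)$. Apply Lemma VI.1, and let $\lambda\downarrow\theta_2$ and $\lambda'\uparrow\theta_1$, using Lemma V.1. We obtain
$$\mathbb P_\theta(A)\le e^{-(J-o(1))\ell},\qquad R\le(1+o(1))\ell B+Te^{-(J-o(1))\ell}.\tag{17}$$

*Lower bounds.* Fix $\lambda<\theta_2$. If $\sigma_1(\lambda)\le M\ell$ and $\sigma_2(\lambda)=\infty$, then arm 1 is played at most $M\ell$ times. These events are independent, and the second has probability tending to one. Also, $\beta^{M\ell}\to1$. Lemma VI.1 and the limit $\lambda\uparrow\theta_2$ give
$$\mathbb P_\theta(A)\ge e^{-(J+o(1))\ell},\qquad R\ge Te^{-(J+o(1))\ell}.\tag{18}$$

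Next, fix $\lambda\in(\theta_1,1)$. An arm with index at most $\lambda$ is not played while another has index above $\lambda$. During the first $\sum_i\sigma_i(\lambda)$ steps, arm $j$ is therefore played exactly $\sigma_j(\lambda)$ times. With probability tending to one, this period has length $O(\ell)$, so discounting within it is negligible. Lemma VI.1 and the limit $\lambda\downarrow\theta_1$ give
$$R\ge(1-o(1))\ell B.\tag{19}$$

Statement 1) follows from (17) and (18). If $c=0$, then $J=\min_{p<\theta_2}D(p,\theta_1)/D(p,\theta_2)>1$, so the last term in (17) tends to zero. The same is true if $0<c<J$, and (19) then gives 2). If $c\ge J$, then $Te^{-J\ell}\ge e^{-o(\ell)}$, so the term $\ell B$ can be absorbed into the exponent. This gives 3). ■

The quantity $J$ itself depends on $c$. We now show that the two cases of the theorem are separated by a single critical value. For $c>0$, write $N_c$ and $J_c$ to display this dependence, and put $\Omega=H(\theta_1)-H(\theta_2)$.

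*Proposition VI.1:* The following statements hold.

1) There is a unique $c^*\in[\Omega,\infty)$ such that $J_c>c$ for $0<c<c^*$ and $J_c<c$ for $c>c^*$.

2) We have $J_c\le J_\infty=O(\Delta_2)$, uniformly for $\theta_1,\theta_2$ in a compact subset of $(0,1)$.

3) For mean-semideviation, $\Omega$ is the log odds ratio of the two best arms. If $\Omega\le-\theta_1^{-1}\log(1-\theta_1)$, in particular if $\Omega\le1$, then $c^*=\Omega$ and $J_c=\Omega$ for all $c\ge\Omega$.

*Proof:* 1) Clearly, $J_c$ is nondecreasing in $c$. We show that $J_c/c$ is strictly decreasing. Let $c<c'<\infty$ and $p<\theta_2$. The ratio defining $N_{c'}(p,\theta_2)$ vanishes at both ends of $(\theta_2,1)$, so it has a maximizer $\theta'$.

If $H(\theta')-H(\theta_2)<c'$, test $N_c$ at $\theta'$. Otherwise, test it at the point $\theta<\theta'$ with $H(\theta)-H(\theta_2)=c$. In either case, $N_c(p,\theta_2)/c>N_{c'}(p,\theta_2)/c'$. Taking $p$ to attain $J_c$ gives $J_c/c>J_{c'}/c'$.

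The two monotonicity properties imply that $J_c$ is continuous on $(0,\infty)$. Testing (9) at $\theta_1$ gives $\min\{c,\Omega\}\le J_c\le J_\infty<\infty$, and 1) follows.

2) It suffices to consider small $\Delta_2$. Take $p=\theta_2-\Delta_2$. Pinsker's inequality gives $D(p,\theta)\ge8\Delta_2(\theta-\theta_2)$ for $\theta>\theta_2$. Use the local Lipschitz continuity of $H$, together with (11) for $\theta$ near one, to get $N_\infty(p,\theta_2)=O(1/\Delta_2)$. Finally, $D(p,\theta_1)=O(\Delta_2^2)$.

3) The ratio $D(p,\theta_1)/(\theta_1-p)$ equals $-\theta_1^{-1}\log(1-\theta_1)$ at $p=0$ and tends to zero as $p\uparrow\theta_1$. Choose $p$ at which it equals $\Omega$. As a function of $\operatorname{logit}\theta$, the divergence $D(p,\theta)$ is strictly convex with derivative $\theta-p$. Its tangent at $\theta_1$ gives
$$D(p,\theta)\ge(\theta_1-p)(\operatorname{logit}\theta-\operatorname{logit}\theta_2),$$
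with strict inequality for $\theta\ne\theta_1$. If $p>0$, the choice $\theta=p$ shows that $p<\theta_2$. The inequality also gives $N_\infty(p,\theta_2)\le1/(\theta_1-p)$, so $J_\infty\le\Omega$. Combine this with $J_c\ge\min\{c,\Omega\}$. ■

*Corollary VI.1:* Under the assumptions of Theorem VI.1, let $C_{\mathrm{LR}}=\sum_{j\ge2}\Delta_j/D(\theta_j,\theta_1)$ be the Lai–Robbins constant.

1) If $c=0$, then $R\sim C_{\mathrm{LR}}\log T$.

2) If $0<c<c^*$, then $R\sim C_c\log T$, where $C_c=c^{-1}\sum_{j\ge2}\Delta_jN_c(\theta_j,\theta_1)<C_{\mathrm{LR}}$.

3) If $c^*<c\le\infty$, then $R=T^{1-J_c/c+o(1)}$, and the exponent $1-J_c/c$ is positive.

4) For every $c\in(0,\infty]$, the Bayes regret is $T^{1-o(1)}$.

*Proof:* The asymptotic formulas in 1)–3) restate Theorem VI.1. For $0<c<\infty$, the supremum defining $N_c(\theta_j,\theta_1)$ is attained at some $\theta>\theta_1$. Hence $N_c(\theta_j,\theta_1)\le c/D(\theta_j,\theta)<c/D(\theta_j,\theta_1)$, which gives the inequality in 2).

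For 4), fix $\varepsilon\in(0,c)$. By part 2) of Proposition VI.1, the parameters with $J_c<\varepsilon$ have positive prior probability. For these parameters, $Re^{\varepsilon/\kappa}/T\to\infty$. By Fatou's lemma, the Bayes regret is eventually at least $Te^{-\varepsilon/\kappa}$. It is at most $T$, and $\varepsilon$ is arbitrary. ■

Statement 2) is compatible with the lower bound of [8], which concerns policies that perform well on every instance. For $c>0$, the risk-averse policy explores too little. It gains a constant factor when the arms are well separated and loses a power of $T$ when they are close.

As an example, take mean-semideviation with $\theta_1=0.6$ and $\theta_2=0.5$, so that $c^*=\log(3/2)$. Below this value, the regret is logarithmic. Above it, the best arm is abandoned with probability $(2/3)^{(1+o(1))/\kappa}$, and no further patience improves this exponent.

## VII. Conclusion

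For Bernoulli arms with beta priors, a dynamic law-invariant coherent risk measure preserves the optimality of an index policy but changes its ability to learn. Under a mild positivity condition, any fixed degree of risk-aversion makes the regret linear in the effective horizon. When the weight $\kappa$ of the risk term vanishes, the regret is logarithmic on every instance with a unique best arm exactly when $\kappa\log T\to0$. When $\kappa\log T$ has a positive limit, the variational formulas (9) and (10) determine the regret.

The proofs use binary outcomes to identify a single worst-case law, and beta priors to construct the supermartingales. Other reward distributions and priors remain open. So does the regime in which the gap between the two best arms is of order $\kappa$, which we expect to determine the finer behavior of the Bayes regret.

## References

[1] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Stat. Soc. Ser. B*, vol. 41, no. 2, pp. 148–177, 1979.

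[2] M. Rothschild, "A two-armed bandit theory of market pricing," *J. Econ. Theory*, vol. 9, no. 2, pp. 185–202, 1974.

[3] M. Brezzi and T. L. Lai, "Incomplete learning from endogenous data in dynamic allocation," *Econometrica*, vol. 68, no. 6, pp. 1511–1516, 2000.

[4] F. P. Kelly, "Multi-armed bandits with discount factor near one: The Bernoulli case," *Ann. Statist.*, vol. 9, no. 5, pp. 987–1001, 1981.

[5] F. Chang and T. L. Lai, "Optimal stopping and dynamic allocation," *Adv. Appl. Probability*, vol. 19, no. 4, pp. 829–853, 1987.

[6] D. Russo, "A note on the equivalence of upper confidence bounds and Gittins indices for patient agents," *Oper. Res.*, vol. 69, no. 1, pp. 273–278, 2021.

[7] D. Fudenberg and K. He, "Patient learning in endogenous environments," 2026, *arXiv:2611.37896*.

[8] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, no. 1, pp. 4–22, 1985.

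[9] T. Lattimore, "Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits," in *Proc. Conf. Learn. Theory*, 2016.

[10] M. Malekipirbazari and Ö. Çavuş, "Risk-averse allocation indices for multiarmed bandit problem," *IEEE Trans. Autom. Control*, vol. 66, no. 11, pp. 5522–5529, 2021.

[11] M. Malekipirbazari and Ö. Çavuş, "Index policy for multiarmed bandit problem with dynamic risk measures," *Eur. J. Oper. Res.*, vol. 312, no. 2, pp. 627–640, 2024.

[12] A. Ruszczyński, "Risk-averse dynamic programming for Markov decision processes," *Math. Program.*, vol. 125, no. 2, pp. 235–261, 2010.

[13] E. V. Denardo, H. Park, and U. G. Rothblum, "Risk-sensitive and risk-neutral multiarmed bandits," *Math. Oper. Res.*, vol. 32, no. 2, pp. 374–394, 2007.

[14] J.-P. Chancelier, M. De Lara, and A. de Palma, "Risk aversion in expected intertemporal discounted utilities bandit problems," *Theory Decis.*, vol. 67, no. 4, pp. 433–440, 2009.

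[15] F. Caro and A. Das Gupta, "Robust control of the multi-armed bandit problem," *Ann. Oper. Res.*, vol. 317, pp. 461–480, 2022.

[16] M. J. Kim and A. E. B. Lim, "Robust multiarmed bandit problems," *Manage. Sci.*, vol. 62, no. 1, pp. 264–285, 2016.

[17] S. N. Cohen and T. Treetanthiploet, "Gittins' theorem under uncertainty," *Electron. J. Probability*, vol. 27, Art. no. 17, 2022.

[18] A. Ruszczyński and T. Zhang, "Reinforcement learning with Markov risk measures and multipattern risk approximation," 2026, *arXiv:2605.00654*.

[19] D. Dillenberger, "Preferences for one-shot resolution of uncertainty and Allais-type behavior," *Econometrica*, vol. 78, no. 6, pp. 1973–2004, 2010.

[20] F. Riedel, "Optimal stopping with multiple priors," *Econometrica*, vol. 77, no. 3, pp. 857–908, 2009.

[21] B. M. Hill, D. Lane, and W. Sudderth, "A strong law for some generalized urn processes," *Ann. Probability*, vol. 8, no. 2, pp. 214–226, 1980.

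[22] L. Goldstein and G. Reinert, "Stein's method for the beta distribution and the Pólya–Eggenberger urn," *J. Appl. Probability*, vol. 50, no. 4, pp. 1187–1205, 2013.

[23] S. Kusuoka, "On law invariant coherent risk measures," *Adv. Math. Econ.*, vol. 3, pp. 83–95, 2001.

[24] E. Jouini, W. Schachermayer, and N. Touzi, "Law invariant risk measures have the Fatou property," *Adv. Math. Econ.*, vol. 9, pp. 49–71, 2006.

[25] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," *IEEE Trans. Autom. Control*, vol. 27, no. 1, pp. 137–146, 1982.

[26] X. Liu, P.-C. Hsieh, Y.-H. Hung, A. Bhattacharya, and P. R. Kumar, "Exploration through reward biasing: Reward-biased maximum likelihood estimation for stochastic multi-armed bandits," in *Proc. Int. Conf. Mach. Learn.*, 2020.
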